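# Loss, Sparsity and Jumps: An Asymptotically Tight Trade-off for the Fractional Knapsack Problem with Equal Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty's grouped rule for the fractional knapsack problem leaves at most $K$ items partly funded, where $K$ bounds the group size. For well-separated groups it loses $O(K/n)$ per item and is Lipschitz within a margin. We determine what any deterministic rule can achieve once the margin is dropped.

Take $n$ items with unit values, unit ceilings and costs anywhere in $[a,b]$, and let $h=\frac{b-a}{b+a}$. Suppose that, at every budget, a rule loses at most $E$, leaves at most $K$ items fractional, and jumps by at most $J$ in $\ell_1$ under vanishing cost perturbations. We prove that
$$E/h+K+2J\ \ge\ n .$$
Conversely, every triple with $E>0$ and $K\ge1$ that satisfies this inequality with slack $c\sqrt n$ is attainable, where $c$ is an absolute constant. In particular, a continuous rule loses at least $h(n-K)$ at some budget. For each budget up to $nab/(a+b)$ we find the exact infimum of its loss.

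At the other extreme, Dantzig's rule has jumps of size about $n$. We reduce them to $n/2+O(\sqrt n)$ with one fractional item and an arbitrarily small positive loss, and the factor $1/2$ is optimal. This construction allows arbitrary values. A variant with additive term $O(\sqrt{n\log n})$ takes $O(n^3)$ arithmetic operations, given a table drawn once at random.

## I. Motivation: Stability Without a Margin

An instance has $n$ items with values $v_i>0$, ceilings $u_i\in(0,1]$ and costs $w_i$, together with a budget $C\ge0$. Values and ceilings are fixed, while the cost vector ranges over $W=[a,b]^n$, where $0<a<b$. With $Q=\prod_i[0,u_i]$, the optimal value is
$$V^\star(w)=\max\{v\cdot z:\ z\in Q,\ w\cdot z\le C\}.$$
This is continuous in $w$: if $z$ is feasible for $w$ and $w'\le(1+t)w$ with $t\ge0$, then $z/(1+t)$ is feasible for $w'$.

An item is *empty* if $z_i=0$, *full* if $z_i=u_i$, and *fractional* otherwise. Write $U_S=\sum_{i\in S}u_i$. Let $U$ be the sum of all ceilings and $U^{(K)}$ the sum of the $K$ largest. Put
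$$\rho_i=\frac{v_i}{w_i},\qquad \bar w=\frac{a+b}2,\qquad h=\frac{b-a}{b+a}.$$

**Definition 1 (Loss, sparsity and jump).** A *rule* at budget $C$ is any map $z:W\to Q$ with $w\cdot z(w)\le C$. Its *sparsity* $K$ is the largest number of fractional items in an output. Its *loss* and *jump* are
$$E=\sup_{w\in W}\bigl(V^\star(w)-v\cdot z(w)\bigr),\qquad J=\lim_{\eta\downarrow0}\ \sup_{\|w-w'\|_\infty\le\eta}\|z(w)-z(w')\|_1 .$$

Rules are thus deterministic and defined on all of $W$, including where the budget is slack. A *limit value* of a map at a point is a limit of its values along a sequence converging to that point. By compactness, $J$ is the largest $\ell_1$ distance between two limit values at a common point. Hence $J=0$ exactly when the rule is continuous.

**Proposition 2 (Exact rules).** *Let $v=u=\mathbf 1$, let $n$ be even, and let $C=n\bar w/2$. Every rule with $E=0$ has $J=n$.*

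*Proof.* Give half of the items cost $\bar w$ and the others cost $\bar w+\eta$. The unique optimum fills the first half. Exchanging the halves moves it by $n$, however small $\eta>0$ is. ∎

The two-item version of this example motivates Chakraborty [1] to replace Dantzig's greedy rule [2] by a grouped rule. If groups have at most $K$ members, that rule has three properties.

1. All fractional items lie in one boundary group, so there are at most $K$ of them.
2. If the grouping is compatible with the order of the ratios, the loss is confined to that group. For unit values it is at most $hK$, and the harmonic factor $h$ is tight [1, Theorems 8, 9 and 12].
3. For a fixed grouping, the allocation is Lipschitz under a change in one cost smaller than a separation margin [1, Theorem 14].

One would like all three properties on the whole of $W$, perhaps by choosing the groups more carefully. We show that no rule has them when $K<n/2$. For $v=u=\mathbf 1$, bounds $E,K,J$ that hold at every budget must satisfy
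$$E/h+K+2J\ \ge\ n. \tag{1}$$
Under global continuity, the factor $h$ therefore multiplies $n-K$ in place of $K$. Moreover, for fixed $a$ and $b$, any regrouping scheme with loss $o(n)$ and groups of size $o(n)$ has jumps of at least $(1/2-o(1))n$.

Section II builds rules that meet (1) up to $O(\sqrt n)$. They show that the jump in Proposition 2 falls by about half as soon as any positive loss is tolerated. Section III proves (1) and its tightness for general ceilings, and then treats two extreme cases budget by budget.

## II. The Ramp-and-Round Allocation Algorithm

The algorithm first computes a continuous allocation, which may have many fractional items. It then rounds a prescribed block of them.

**Definition 3 (Ramp allocation).** Fix $\sigma>0$ and a partition of the items into sets $S,M,T$. Let $I=[\min_i v_i/b,\ \max_i v_i/a]$, an interval containing every possible ratio.

An item $i\in M$ has score $s_i=\rho_i$. The items of $S$ have constant scores above $I$, and those of $T$ have constant scores below $I$. These constants are at distance at least $\sigma$ from $I$ and from one another. The *ramp allocation* is
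$$x_i(w)=u_i\min\Bigl\{1,\frac{(s_i-\nu)^+}{\sigma}\Bigr\},$$
where $\nu\in\mathbb R$ is chosen so that $w\cdot x=\min\{C,\ w\cdot u\}$.

We say that $z\in Q$ *agrees with* $x$ at $w$ if $w\cdot z=w\cdot x$ and $z_i=x_i$ for every item that is not fractional in $x$.

**Lemma 4 (Ramp loss).** *The ramp allocation is well defined and continuous in $w$. If it has more than one fractional item, they all lie in $M$. Let $z$ agree with it.*

1. *If $S=T=\emptyset$, then $V^\star(w)-v\cdot z\le\sigma bU$.*
2. *If $v=\mathbf 1$, then $V^\star(w)-v\cdot z\le(b-a)\max\{U_S/a,\ U_T/b\}+\sigma bU$.*

*Proof.* Each coordinate is continuous and non-increasing in $\nu$, and runs from $u_i$ to $0$. Hence $x$ exists and is unique. We may take $\nu$ in a fixed compact interval, so $x$ has a closed graph and is continuous. The fractional items are those with scores in $(\nu,\nu+\sigma)$, which gives the second assertion.

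If $C\ge w\cdot u$, then $z=u$ and nothing is lost. Otherwise $w\cdot z=C$, and weak duality gives, for every $\lambda\ge0$,
$$V^\star(w)-v\cdot z\le\sum_i w_i\bigl[(\rho_i-\lambda)^+(u_i-z_i)+(\lambda-\rho_i)^+z_i\bigr]. \tag{2}$$
Take $\lambda$ to be the point of $I$ nearest to $\nu$.

Let $i\in M$. If $z_i>0$, then $\rho_i>\nu$, so $\rho_i\ge\lambda$. If $z_i<u_i$, then $\rho_i<\nu+\sigma$, so $\rho_i\le\lambda+\sigma$. Thus $M$ contributes at most $\sigma bU$ to (2).

Now let $v=\mathbf 1$, so that $I=[1/b,1/a]$. If an item of $S$ is not full, then $\lambda=1/a$. The first term in (2) therefore vanishes on $S$. Likewise, the second vanishes on $T$. These two sets contribute at most $U_S(\lambda b-1)+U_T(1-\lambda a)$. This expression is affine in $\lambda$, and its values at the ends of $I$ are $(b-a)U_T/b$ and $(b-a)U_S/a$. ∎

A *rounding* is a map $r:Q\times W\to Q$ such that $r(x,w)$ agrees with $x$ at $w$ and has at most one fractional item. To measure its jumps, define
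$$d(p,q)=\sum_i\Bigl(p_i+q_i-\frac{2p_iq_i}{u_i}\Bigr),\qquad G(x)=d(x,x)=2\sum_ix_i\Bigl(1-\frac{x_i}{u_i}\Bigr)\le\frac U2 .$$
On $Q\times Q$, the function $d$ is symmetric and affine in each argument, with coefficients in $[-1,1]$. It equals $\|p-q\|_1$ whenever $p$ or $q$ is a vertex of $Q$. Our roundings first choose a vertex and then restore the budget.

**Lemma 5 (Budget repair).** *Let $x\in Q$ and $w\in W$, and let $y$ be a vertex of $Q$ that equals $x$ on its non-fractional items. Suppose that*
$$\Delta(y;x,w):=\max_{t\in[a,b]}\Bigl|\sum_i\frac{\min\{w_i,t\}}{t}\,(y_i-x_i)\Bigr|\le D. \tag{3}$$
*Then some $z$ with at most one fractional item agrees with $x$ and satisfies $\|z-y\|_1\le D$.*

*Condition (3) holds if, with the items in non-increasing order of cost, every prefix sum of $y-x$ has absolute value at most $D$.*

*Proof.* Replacing $x,y$ by $u-x,u-y$ if necessary, assume $w\cdot y\ge w\cdot x$. In the case of equality, take $z=y$.

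Otherwise, go through the fractional items of $x$ in non-increasing order of cost. Lower each coordinate of $y$ to zero in turn, stopping as soon as the spending reaches $w\cdot x$. This happens at the latest when all these coordinates are zero. Call the result $z$, put $e=y-z\ge0$, and let $t$ be the cost of the last item lowered.

We have $e_i=0$ when $w_i<t$, and $e_i\ge y_i-x_i$ when $w_i>t$. Hence
$$\sum_i(w_i-t)^+e_i\ge\sum_i(w_i-t)^+(y_i-x_i).$$
Subtracting this from $w\cdot e=w\cdot(y-x)$ gives
$$t\|e\|_1=\sum_i\min\{w_i,t\}\,e_i\le\sum_i\min\{w_i,t\}(y_i-x_i)\le Dt .$$

For the last assertion, the coefficients in (3) form a non-increasing sequence in $[0,1]$. They are therefore a convex combination of indicator vectors of prefixes, the empty prefix included. ∎

The choice of the vertex uses two published results, in the following forms.

- **Discrepancy** (Spencer [3]; Lovász, Spencer and Vesztergombi [4]). There is an absolute constant $c_0>0$ with the following property. If $A$ has $n$ columns, $m\ge n$ rows and entries in $[-1,1]$, then for every $p\in[0,1]^n$ some $y\in\{0,1\}^n$ satisfies $\|A(y-p)\|_\infty\le c_0\sqrt m$.
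- **Selection** (Michael [5, Theorem 1.2]). Let $P$ be a compact metric space of dimension at most $k+1$. For $p\in P$, let $\Phi(p)$ be a non-empty $k$-connected subcomplex of a fixed finite simplex. Suppose that $\{p:F\in\Phi(p)\}$ is open for each face $F$. Then there is a continuous map $\mu$ with $\mu(p)\in|\Phi(p)|$ for all $p$. (The equi-local-connectivity hypothesis in [5] holds because only finitely many polyhedra occur.)

We also need a known criterion, due to Meshulam for homology and to Chudnovsky for homotopy; see [6], [7]. We include a proof.

**Lemma 6 (Common neighbours).** *Let $k\ge-1$. Suppose that in a non-empty finite graph every set of at most $2k+2$ vertices lies in the closed neighbourhood of some vertex. Then its clique complex is $k$-connected.*

*Proof.* We use induction on $k$. The case $k=-1$ is non-emptiness.

Let $k\ge0$, and let $y,y'$ be distinct non-adjacent vertices. Their common neighbours induce a non-empty graph satisfying the hypothesis for $k-1$. Its clique complex $L$ is therefore $(k-1)$-connected.

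Adding the edge $yy'$ attaches the contractible join $yy'*L$ along the suspension of $L$, which is $k$-connected. Up to homotopy, this attaches only cells of dimension at least $k+2$, so $\pi_0,\dots,\pi_k$ are unchanged. The hypothesis persists, and adding all missing edges produces a simplex. ∎

**Theorem 7 (Rounding with small jumps).** *There is an absolute constant $c_1$ such that, for all $u$, $a$ and $b$, some rounding has the following property. Any two of its limit values at a point $(x,w)$ are within $\ell_1$ distance $G(x)+c_1\sqrt n$.*

*Proof.* Put $D=3c_0\sqrt n$. Call a vertex $y$ of $Q$ *admissible* at $(x,w)$ if
$$|y_i-x_i|<u_i\ \text{ for all } i,\qquad d(x,y)<G(x)+D,\qquad \Delta(y;x,w)<D .$$
The first condition says exactly that $y$ equals $x$ on its non-fractional items. Join two admissible vertices when their $\ell_1$ distance is less than $G(x)+2D$, and let $\Phi(x,w)$ be the clique complex of this graph. All these conditions are strict inequalities between continuous functions of $(x,w)$. Each face therefore belongs to $\Phi$ on an open set.

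Let $y^1,\dots,y^\ell$ be admissible, where $0\le\ell\le4n$. Consider the $n$ prefix sums in non-increasing order of cost, the function $d(x,\cdot)$, and the functions $d(y^j,\cdot)$. These are at most $6n$ affine functions with coefficients in $[-1,1]$.

Apply the discrepancy bound to the fractional coordinates of $x$, scaling column $i$ by $u_i\le1$. We obtain a vertex $y$, equal to $x$ on the other coordinates, at which each function differs from its value at $x$ by at most $c_0\sqrt{6n}<D$. By the last part of Lemma 5, $y$ is admissible. Moreover, for every $j$,
$$\|y-y^j\|_1=d(y^j,y)<d(y^j,x)+D<G(x)+2D .$$
By Lemma 6, $\Phi(x,w)$ is $(2n-1)$-connected.

The space $Q\times W$ has dimension $2n$. Michael's theorem thus gives a probability distribution $\mu(x,w)$ on the vertices that is continuous in $(x,w)$ and supported on a face of $\Phi(x,w)$. Let $y(x,w)$ be a vertex of largest probability, which is at least $2^{-n}$.

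By continuity, every limit value of $y(\cdot)$ at $(x,w)$ also has probability at least $2^{-n}$ under $\mu(x,w)$. Any two such limit values are therefore within $G(x)+2D$. Finally, obtain $r(x,w)$ from $y(x,w)$ by Lemma 5. Its limit values are within $G(x)+4D$ of one another. ∎

### A. Algorithm and complexity

**Algorithm 1 (Ramp and round).** The parameters are $\sigma$, the partition $S,M,T$, and a subset $B\subseteq M$.

1. Compute the ramp allocation $x$.
2. Replace its restriction $x_B$ by $r(x_B,w_B)$, where $r$ is a rounding for the items of $B$.

The output agrees with $x$, so Lemma 4 bounds its loss. Since $x$ is continuous, the rounding of Theorem 7 gives
$$J\le\max_{w}G(x_B(w))+c_1\sqrt{|B|}\ \le\ U_B/2+c_1\sqrt{|B|}. \tag{4}$$

Step 1 takes $O(n\log n)$ operations, since the spending is piecewise linear in $\nu$ with at most $2n$ breakpoints. Theorem 7 gives no efficient procedure for Step 2, so we now provide one at a small cost in the additive term. It offers $3n$ candidate vertices and chooses one that is compatible with all the others.

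Draw a table of independent uniform entries $\beta^j_i\in\{1,\dots,n\}$, with $3n$ rows $j$ and one column for each item. For $g\in\{0,\dots,n\}^n$, define
$$\hat x_i=\frac{u_ig_i}{n},\qquad y^j_i(g)=u_i\,\mathbf 1[\beta^j_i\le g_i],\qquad e^j=y^j(g)-\hat x .$$
For the rest of this section let $D=\sqrt{2n\ln(4n)}$. Given an ordering $\pi$ of the items, row $j$ is *typical* for $(g,\pi)$ if:

- (T1) $\beta^j_i\in\{g_i,g_i+1\}$ for at most $D+2$ items $i$;
- (T2) $d(\hat x,y^j(g))\le G(\hat x)+D$;
- (T3) every prefix sum of $e^j$ in the order $\pi$ has absolute value at most $D$.

Two rows $j,l$ *conflict* at $g$ if $\sum_ie^j_ie^l_i/u_i<-D$. No row conflicts with itself.

**Algorithm 2 (Table rounding).** The input is $(x,w)$.

1. Set $g_i=\lfloor nx_i/u_i\rfloor$, and let $\pi$ order the items by non-increasing cost.
2. Find the first row $j$ that is typical and conflicts with no row of the table.
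3. Apply the repair of Lemma 5 to $y^j(g)$.

**Theorem 8 (Complexity).** *With probability at least $1-2^{-n}$ over the table, the following holds for all inputs simultaneously. Algorithm 2 computes a rounding $r$ in $O(n^3)$ arithmetic operations, and*
$$\|r(x,w)-r(x',w')\|_1\le G(x)+8D+11$$
*whenever $|x_i-x_i'|\le u_i/n$ for every $i$.*

*Proof.* We first show that Step 2 always succeeds. Fix $(g,\pi)$. By Hoeffding's inequality, a sum of at most $n$ independent terms, each with a range of length at most $1$, exceeds its mean by more than $D$ with probability at most
$$p=e^{-2D^2/n}=(4n)^{-4}.$$
The count in (T1) has mean at most $2$, and $\mathbb E\,y^j(g)=\hat x$. A row is therefore atypical with probability at most $(2n+2)p\le4np$. The probability that at least $n$ rows are atypical is at most $(12n^2p)^n$.

Conditional on any value of one row, another row conflicts with it with probability at most $p$. Fix a forest with $n$ edges on the rows, and expose the rows from roots to leaves. All its edges are conflicts with probability at most $p^n$. If at least $2n$ rows take part in conflicts, the conflict graph contains a forest with $n$ edges. This has probability at most $(9n^2p)^n$.

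There are $(n+1)^nn!\le(2n^2)^n$ pairs $(g,\pi)$. The total failure probability is thus at most $2(24n^4p)^n\le2^{-n}$. Outside this event, Step 2 rejects at most $(n-1)+(2n-1)<3n$ rows on every input.

The chosen vertex equals $x$ on its non-fractional items. Since $\|x-\hat x\|_1\le1$, condition (T3) and Lemma 5 show that the repair moves it by at most $D+1$. The running time is dominated by $O(n^2)$ inner products.

Now let rows $j$ and $l$ be chosen at $(x,w)$ and $(x',w')$, with grid points $g$ and $g'$. Then $\|g-g'\|_\infty\le1$ and $\|\hat x-\hat x'\|_1\le1$. By (T1) at $g'$,
$$\|y^l(g)-y^l(g')\|_1\le D+2. \tag{5}$$
In $\ell_1$, the function $d$ is $1$-Lipschitz in each argument and $G$ is $2$-Lipschitz. Hence (T2) at $g'$ gives $d(\hat x,y^l(g))\le G(\hat x)+2D+5$. Rows $j$ and $l$ do not conflict at $g$. Evaluating everything at $g$, we get
$$\|y^j-y^l\|_1=d(\hat x,y^j)+d(\hat x,y^l)-G(\hat x)-2\sum_i\frac{e^j_ie^l_i}{u_i}\ \le\ G(\hat x)+5D+5 .$$
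Add (5) and the two repairs, and use $G(\hat x)\le G(x)+2$. ∎

## III. Theoretical Guarantees

The lower bounds use costs that respond to the allocation: an item becomes more expensive as it receives more. A fixed point makes the costs and the allocation consistent.

**Lemma 9 (Self-consistent costs).** *Consider a rule with loss at most $E$, sparsity at most $K$ and jump at most $J$. For every continuous $\varphi:Q\to W$ there is $x\in Q$ such that, with $w=\varphi(x)$,*
$$w\cdot x\le C,\qquad V^\star(w)-v\cdot x\le E,\qquad G(x)\le J+U^{(K)}/2 .$$

*Proof.* Let $\Lambda(w)$ be the set of limit values of the rule at $w$. Its members are feasible at $w$, lose at most $E$, and have at most $K$ fractional items, because all three conditions are closed.

The correspondence $\Lambda$ has non-empty values and a compact graph. By Carathéodory's theorem, so does $x\mapsto\operatorname{conv}\Lambda(\varphi(x))$. Kakutani's fixed-point theorem gives a convex combination $x=\sum_j\lambda_jy^j$ with every $y^j\in\Lambda(\varphi(x))$. The first two claims follow by averaging.

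For $p,q\in\Lambda(w)$, we have
$$d(p,q)=\frac{G(p)+G(q)}2+\sum_i\frac{(p_i-q_i)^2}{u_i}\ \le\ \frac{U^{(K)}}2+\|p-q\|_1\ \le\ \frac{U^{(K)}}2+J .$$
Here we used that only fractional items contribute to $G$, each at most $u_i/2$. The third claim follows from $G(x)=\sum_{j,l}\lambda_j\lambda_l\,d(y^j,y^l)$. ∎

**Theorem 10 (Lower bound).** *Let $v=\mathbf 1$ and $0\le R\le U$. At the budget*
$$C=\frac{\bar w}{2}\,(U-h^2R),$$
*every rule with $U^{(K)}+2J\le U-R$ has loss at least $hR$. Consequently, bounds $E,K,J$ that are attainable at every budget satisfy*
$$E/h+U^{(K)}+2J\ \ge\ U .$$

*Proof.* For $x\in Q$, write $\xi_i=2x_i/u_i-1\in[-1,1]$. Apply Lemma 9 with $\varphi(x)_i=\bar w(1+h\xi_i)\in[a,b]$. At the resulting point put $m_1=\sum_iu_i\xi_i$ and $m_2=\sum_iu_i\xi_i^2$. Then
$$m_2=U-2G(x)\ge R .$$

We compare $x$ with its reflection $u-x$, whose value exceeds that of $x$ by $-m_1$. Since $\bar w(1+h)=b$ and $\bar w(1-h)=a$, expansion gives
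$$2\,w\cdot x=\bar w(U+hm_2)+bm_1,\qquad 2\,w\cdot(u-x)=\bar w(U-hm_2)-am_1. \tag{6}$$
Let $\kappa=C-w\cdot x\ge0$ be the unspent budget. The first identity yields
$$-bm_1=\bar wh(m_2+hR)+2\kappa\ \ge\ bhR+2\kappa .$$
Eliminating $m_1$ from (6) yields
$$a\,w\cdot x+b\,w\cdot(u-x)=(a+b)\frac{\bar w}2(U-h^2m_2)\le(a+b)C .$$
Thus $u-x$ exceeds the budget by at most $a\kappa/b$. Every unit costs at least $a$, so discarding at most $\kappa/b$ units makes it feasible. Therefore
$$E\ \ge\ -m_1-\kappa/b\ \ge\ hR+\kappa/b\ \ge\ hR .$$
For the last assertion, take $R=U-U^{(K)}-2J$ when this is positive. ∎

When $b<3a$, the budgets in Theorem 10 are below $aU$. They then bind at every cost vector, as is assumed in [1].

**Theorem 11 (Tightness).** *Let $v=\mathbf 1$ and $c=2c_1+5$. Suppose that $E>0$, an integer $1\le K\le n$ and $J\ge0$ satisfy*
$$E/h+U^{(K)}+2J\ \ge\ U+c\sqrt n .$$
*Then at every budget some rule has loss at most $E$, sparsity at most $K$ and jump at most $J$.*

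*Proof.* We choose the parameters of Algorithm 1.

If $J<c_1\sqrt n$, let $M$ consist of the $K$ items with the largest ceilings, and let $B=\emptyset$.

Otherwise, let $A$ consist of the $K-1$ items with the largest ceilings. Let $B$ be an inclusion-maximal set of other items with $U_B\le2J-2c_1\sqrt n$, and put $M=A\cup B$.

In both cases Lemma 4 and (4) give sparsity at most $K$ and jump at most $J$. If $M$ contains every item, the loss is at most $\sigma bU$. If not, then $R:=U-U_M$ satisfies
$$R\le U-U^{(K)}-2J+2c_1\sqrt n+2\le E/h-3 .$$
Let $S$ be an inclusion-maximal set of items outside $M$ with $U_S\le aR/(a+b)$, and let $T$ contain the rest. Then $U_T\le bR/(a+b)+1$. Since $(b-a)/b\le2h$, Lemma 4 bounds the loss by
$$h(R+2)+\sigma bU\le E-h+\sigma bU .$$
A sufficiently small $\sigma$ completes the proof. ∎

With Algorithm 2 as the rounding, the same proof needs slack $O(\sqrt{n\log(2n)})$ and gives rules computable in $O(n^3)$ operations.

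These theorems describe the worst budget. We next fix the budget and consider continuous rules, for which the answer is exact.

**Theorem 12 (Continuous rules).** *Let $v=u=\mathbf 1$, $1\le K\le n$ and $0<C\le nab/(a+b)$. The infimum of the loss over continuous rules of sparsity at most $K$ is $(b-a)\theta$, where*
$$\theta=\min\Bigl\{\frac{C}{ab},\ \min_{s+t=n-K}\max\Bigl\{\frac sa,\frac tb\Bigr\}\Bigr\}$$
*and $s,t$ range over non-negative integers.*

*Proof.* For the upper bound, use the ramp allocation with $|M|=K$, $|S|=s$ and $|T|=t$, and let $\sigma\downarrow0$ in Lemma 4. This allocation spends the whole budget, so its loss is also at most $C/a-C/b=(b-a)C/(ab)$.

For the lower bound, assume $\theta>0$ and fix a continuous rule of sparsity at most $K$. Put $s=\lceil a\theta\rceil$ and $t=\lceil b\theta\rceil$. Both lie in $[1,n]$, because $b\theta\le C/a\le n$. By the definition of $\theta$, every output has at least $s$ full items or at least $t$ empty items.

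Fix $\eta\in(0,1/4)$. For an output $z$, let $z_{[s]}$ be its $s$-th largest coordinate and $z_{(t)}$ its $t$-th smallest. Define
$$\alpha_1=(z_{[s]}-1+\eta)^+,\qquad \alpha_0=(\eta-z_{(t)})^+,\qquad \tau=\frac{a\alpha_1+b\alpha_0}{\alpha_1+\alpha_0}.$$
The denominator is at least $\eta$. Let $f_\tau$ equal $a$ on $[0,\eta]$, $\tau$ on $[2\eta,1-2\eta]$ and $b$ on $[1-\eta,1]$, with linear interpolation between these intervals.

The map $w\mapsto\bigl(f_\tau(z_i(w))\bigr)_i$, with $\tau$ computed from $z(w)$, sends $W$ continuously into itself. By Brouwer's theorem it has a fixed point. Let $\eta\downarrow0$ along a sequence on which the fixed points and their values of $\tau$ converge. The limits $w$, $\tau$ and $z=z(w)$ have three properties.

1. If $z_i>0$, then $w_i\ge\tau$. If $z_i<1$, then $w_i\le\tau$.
2. If $\tau<b$, at least $s$ full items have cost $b$. Indeed, $\alpha_1>0$ eventually along the sequence.
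3. If $\tau>a$, at least $t$ empty items have cost $a$. Indeed, $\alpha_0>0$ eventually along the sequence.

*Case $a<\tau<b$.* Exchange $a\theta$ units of cost $b$ for $b\theta$ units of cost $a$. This preserves the spending and gains $(b-a)\theta$.

*Case $\tau=a$.* All unused capacity has cost $a$. Property 2 gives $C\ge a\|z\|_1+(b-a)a\theta$. The unused capacity is therefore
$$n-\|z\|_1\ \ge\ n-\frac Ca+(b-a)\theta\ \ge\ \frac Cb+(b-a)\theta\ \ge\ b\theta ,$$
and the same exchange is available.

*Case $\tau=b$.* Every funded item has cost $b$, so $\|z\|_1\le C/b$. By property 3, one can instead buy $b\theta$ units of cost $a$ and $(C-ab\theta)/b$ further units of any cost. The total is $C/b+(b-a)\theta$. It is at most $C/a\le n$, so the capacity exists. ∎

For $C\le(n-K)ab/(a+b)$, the value in Theorem 12 is $C/a-C/b$. No rule that spends its whole budget loses more. In this range, a continuous rule of sparsity $K$ has no better guarantee than funding the items in a fixed order.

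We finally consider nearly optimal rules that, like Dantzig's, have one fractional item.

**Theorem 13 (Nearly optimal rules).**

1. *For arbitrary $v$, $u$, $C$ and $\varepsilon>0$, some rule has $K\le1$, $E\le\varepsilon$ and $J\le U/2+c_1\sqrt n$.*
2. *If $v=\mathbf 1$ and $0<C<aU$, then $U/2$ can be replaced by*
$$J^\star(C)=\max_{C/b\le k\le C/a}2k\Bigl(1-\frac kU\Bigr).$$
*Conversely, under these assumptions, every sequence of rules with $K\le1$ and $E\to0$ has $\liminf J\ge J^\star(C)-\frac12$.*

*Proof.* Run Algorithm 1 with every item in $B=M$ and with $\sigma=\varepsilon/(bU)$. Lemma 4 and (4) give part 1. In part 2, $k=\|x\|_1$ lies in $[C/b,C/a]$. The Cauchy–Schwarz inequality gives $G(x)\le2k(1-k/U)$, so (4) gives the upper bound.

For the converse, fix $k\in(C/b,C/a)$. Choose $\gamma>0$ so small that
$$\varphi(x)_i=\frac Ck+\gamma\Bigl(\frac{x_i}{u_i}-\frac kU\Bigr)$$
maps $Q$ into $W$. Apply Lemma 9 to each rule and pass to a suitable subsequence. The limit $x$ is optimal for $\varphi(x)$ and satisfies $G(x)\le\liminf J+\frac12$.

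Suppose that $x_i/u_i<x_j/u_j$. Then item $i$ is cheaper than item $j$, item $i$ is not full, and item $j$ is not empty. This contradicts optimality, so $x=\alpha u$ for some $\alpha\in[0,1]$.

Since $C<aU$, an optimum spends the whole budget. Thus
$$\alpha U\bigl(C/k+\gamma(\alpha-k/U)\bigr)=C .$$
The left side is strictly increasing in $\alpha$, so $\alpha=k/U$ and $G(x)=2k(1-k/U)$. Take the supremum over $k$. ∎

**Remark 14 (Selection by scores).** Let a rule map scores $v\in[0,1]^n$ to selection probabilities with sum $n/2$, and measure loss and jump as the scores vary. The proof of Lemma 9 applies with $v=\mathbf 1-x$. The vector $\mathbf 1-x$ is feasible, so
$$E\ge\sum_i(1-x_i)(1-2x_i)=\frac12\sum_i(1-2x_i)^2=\frac n2-G(x).$$
Hence $2E+K+2J\ge n$. A continuous lottery that selects half of the candidates with regret at most $E$ must, on some input, randomise over at least $n-2E$ of them.

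## IV. Related Work

The model, the harmonic factor and the boundary group come from Chakraborty [1]. The tightness theorem there concerns water-filling inside one group, whereas our lower bounds cover all deterministic rules. They are consistent with the conditional guarantees of [1] and show that the conditions cannot all be removed.

Trade-offs between regret and a Lipschitz constant were established for soft-max functions by Epasto et al. [8], and for choosing $k$ of $n$ candidates by Goldberg, Fanti and Shah [9]. Our ramp adapts the clipped-linear rule analysed in [9], which goes back to [10], [11]. Goldberg et al. suggest tuning its slope to an instance in order to cap the lottery pool. Their regret lower bound tends to zero as the Lipschitz constant grows. Remark 14 shows that, when half of the candidates are selected, a cap $K$ valid on all inputs forces regret at least $(n-K)/2$ whatever that constant is. Stable and differentiable knapsack algorithms also appear in [12], [13]. We know of no earlier bound that relates loss, sparsity and jump.

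The jump is the modulus of discontinuity of Dubins and Schwarz [14]. Klee [15] obtained approximate fixed points for maps with small jumps, and Adams and Frick [16] found the sharp Euclidean constant. Lemma 9 follows the same scheme as [16]: average nearby values, take a fixed point, and apply a Jung-type estimate. Our estimate is the averaging behind the Plotkin bound, with an extra term for fractional items.

Vander Woude et al. [17] bound the number of outputs that a deterministic rounding produces near a point, while we bound the distance between them. Bendersky and Grbić [18] derived connectivity of Vietoris–Rips complexes of hypercubes from domination. Frick, Hosseini and Vasileuski [19] used this at scale $n/2+O(\sqrt{n\log n})$ to bound sign-rank. Theorem 7 rests on the same source of connectivity. Discrepancy removes the logarithm, and the admissibility conditions supply the budget constraint and the local bound $G(x)$.

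## V. Evaluation

We evaluate the formulas on one family; no experiments are involved. Let $v=u=\mathbf 1$, $n=1000$, $[a,b]=[1,3]$ and $C=750$. Theorem 12 gives the following values.

| Fractional items allowed | 1 | 20 | 200 | 600 | 980 | 1000 |
|---|---|---|---|---|---|---|
| Infimum of the loss over continuous rules | 500 | 490 | 400 | 200 | 10 | 0 |

With groups of at most $20$ items, the grouped rule loses at most $10$ whenever its grouping is order-compatible. A globally continuous rule with the same sparsity loses at least $490$. To guarantee a loss of $10$, it needs at least $980$ fractional items.

At this budget Dantzig's rule has jump $1000$, attained where all costs equal $3/2$, while $J^\star(C)=500$. Our additive constants are not optimised, and the bound of Theorem 8 is vacuous at this size. At $n=10^6$ it gives a jump below $0.545\,n$ at every budget.

## VI. Summary

For unit values and ceilings, the guarantees that deterministic rules can offer at every budget are described by $E/h+K+2J\ge n$, up to an additive $O(\sqrt n)$, whenever $E>0$ and $K\ge1$. A small boundary group, a small loss and global continuity therefore cannot coexist. With one fractional item and a vanishing loss, the worst jump of Dantzig's rule can be asymptotically halved, and no further. We have not determined the true order of the additive term, nor the full three-way trade-off at each fixed budget.
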